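# Choosing the Dictionary for the Pure Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The simplest way to compute a sparse approximation is to subtract the best single term and then repeat. This paper asks how much that procedure can achieve when the dictionary may be chosen freely, subject to a bound on its size.

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^n$ and $B_2^n$ its unit ball. A *dictionary* is a finite nonempty set $\mathcal D$ of unit vectors; it need not span the space. We write $\Sigma_m(\mathcal D)$ for the linear combinations of at most $m$ of its elements, and $\sigma_m(f,\mathcal D)$ for the distance from $f$ to $\Sigma_m(\mathcal D)$.

The *pure greedy algorithm* produces the residuals
$$R_0:=f,\qquad R_{i+1}:=R_i-c_ig_i,$$
where $c_i\in\mathbb R$ and $g_i\in\mathcal D$ minimize $\|R_i-cg\|$. Because of ties there may be several realizations. The largest and smallest possible values of $\|R_m\|$ are denoted by $\overline\gamma_m(f,\mathcal D)$ and $\underline\gamma_m(f,\mathcal D)$. When $f$ is replaced by a class $F$, the supremum over $f\in F$ is meant.

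DeVore and Temlyakov [DT2] studied the relation between size and accuracy through the generalized metric entropy
$$\epsilon_{N,m}(F):=\inf_{|\mathcal D|\le N}\sigma_m(F,\mathcal D).$$
For unit balls and dictionaries of exponential size, they found that a good choice of dictionary gives the greedy algorithm estimates of the same type as best $m$-term approximation. We examine how far this remains true for arbitrary classes and for much smaller dictionaries.

There is a well-known obstacle. Put
$$\|h\|_{\mathcal D}:=\inf\Big\{\sum_{g\in\mathcal D}|c_g|:\ h=\sum_{g\in\mathcal D}c_gg\Big\},\qquad K(f,t,\mathcal D):=\inf_h\big(\|f-h\|+t\|h\|_{\mathcal D}\big).$$
Maurey's sampling argument [P] gives
$$\sigma_m(f,\mathcal D)\le K(f,m^{-1/2},\mathcal D)\le m^{-1/2}\|f\|_{\mathcal D}.\tag{1.1}$$
The relaxed and orthogonal greedy algorithms attain (1.1) up to a constant (see [J; DT1; BCDD]). The pure greedy algorithm does not [LT]. For it, the exponent $1/2$ in the last bound must be replaced by approximately $0.182$. The upper estimate is due to Sil'nichenko [S], and its sharpness to Klusowski and Siegel [KS].

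Our main result is that a change of dictionary removes this loss entirely. Throughout, $N\ge\max(n,2)$. Theorem 3.1 shows that for **every** dictionary $\mathcal D\subset\mathbb R^n$ with $|\mathcal D|\le N$ there is a dictionary $\mathcal D^*\subset\mathbb R^n$ with $|\mathcal D^*|\le nN$ such that
$$\overline\gamma_m(f,\mathcal D^*)\le C\,N^{-cm/n}\,K(f,m^{-1/2},\mathcal D),\qquad f\in\mathbb R^n,\quad m\ge1.\tag{1.2}$$
The constants are absolute, the algorithm is unchanged, and one dictionary serves for all $f$ and $m$. Unless $N$ is exponential in $n$, we obtain $\mathcal D^*$ by replacing each element of $\mathcal D$ with independent noisy copies.

Four further results describe the reach of (1.2).

**I.** For every bounded class $F$ and every $0<\alpha<1/2$, we characterize when some dictionary of a given size yields the greedy rate $m^{-\alpha}$ on $F$. The characterization is exact up to constants in the error and a factor polynomial in $n$ in the size. It can be stated without reference to dictionaries (Theorems 4.1 and 4.2).

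**II.** If $F$ is a symmetric polytope with at most $2N$ vertices, then for each $m$ some dictionary of at most $nN$ elements gives greedy error at most $C\epsilon_{N,m}(F)$ after $6m\lceil\log_2N\rceil$ steps (Theorem 5.1). Here the rate is unrestricted.

**III.** Statement II fails for general symmetric convex sets, even if any fixed power of $N$ is allowed as the size and $m^{1.02}$ steps are taken. Also, the $K$-functional in (1.2) cannot be replaced by $\sigma_m(f,\mathcal D)$ (Theorem 6.1 and Corollary 6.1).

**IV.** In $\ell_p$, $1<p\le2$, there is an analogue of (1.2), without the geometric factor, if the dictionary may use additional coordinates. On the original space, the $\ell_p$-greedy error is then within a constant of the best $m$-term error from the new dictionary, for every element and every $m$ (Theorem 7.1).

Earlier results giving the optimal rate for the unmodified algorithm need extra hypotheses, such as small cumulative coherence [L3] or a restricted range of interpolation spaces [L1]. Livshits [L2] improved the rate by changing the algorithm so that it revisits earlier terms. In our construction the dictionary forces such revisits. Attaching a private coordinate to each dictionary element is the data augmentation of Zou and Hastie [ZH], which Ehrlinger and Ishwaran [EI] combined with the greedy algorithm. What we add is the use of many copies of each element. An unused copy bounds the coefficient of a used one, and Section 2 turns this bound into the optimal rate.

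We do not characterize greedy rates $\alpha\ge1/2$ for general classes. The letters $C,c$ denote positive absolute constants, which may vary between occurrences; any other dependence is indicated.

## 2. A LEMMA ON COUNTING GREEDY STEPS

In the next lemma, $E_i$ should be thought of as a power of the error after $i$ steps, and $u^i$ as the vector of accumulated coefficients.

**LEMMA 2.1.** *Let $1<q\le2$. Let $\phi:[0,\infty)\to[0,\infty)$ be bounded and measurable, with $\phi(0)=0$ and*
$$\kappa(\phi):=(q-1)\sup_{a>0}\int_0^1\phi(a/t)\,dt<1.\tag{2.1}$$
*Let $E_0\ge\dots\ge E_m\ge0$, where $m\ge1$. Let $u^0=0,u^1,\dots,u^m$ be real sequences such that $u^{i+1}$ differs from $u^i$ in at most one coordinate. Suppose that, for some $A\ge0$,*
$$E_i\le A\lambda^{q-1}+\lambda^q\sum_j\phi(|u^i_j|/\lambda)\tag{2.2}$$
*whenever $i<m$, $\lambda>0$ and $E_i-E_{i+1}\le\lambda^q$. Then*
$$E_m\le C(q,\phi)\,A^qm^{1-q}.$$

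*Proof.* Since $\phi$ is bounded and $\int_0^1(t^{\beta-1}-1)\,dt=1/\beta-1$, we can fix $\beta\in(0,1)$ so close to $1$ that
$$\kappa':=(q-\beta)\sup_{a>0}\int_0^1t^{\beta-1}\phi(a/t)\,dt<1.$$
For $i<m$ put $\lambda_i:=\min_{l\le i}(E_l-E_{l+1})^{1/q}$, and let $\mu:=\lambda_{m-1}$. For positive $t\ge\mu$, let $T(t)$ be the least $i$ with $E_i-E_{i+1}\le t^q$. Thus $i<T(t)$ if and only if $\lambda_i>t$.

Fix a positive $\lambda\ge\mu$ and set $\Lambda:=\sum_{i<T(\lambda)}\lambda_i^\beta$. Then
$$\begin{aligned}\Lambda&\le\sum_{i<T(\lambda)}(E_i-E_{i+1})\lambda_i^{\beta-q}\\&=(q-\beta)\int_\lambda^\infty t^{\beta-q-1}\sum_{T(t)\le i<T(\lambda)}(E_i-E_{i+1})\,dt\\&\le(q-\beta)\int_\lambda^\infty t^{\beta-q-1}E_{T(t)}\,dt.\end{aligned}\tag{2.3}$$

Let $a_i$ be the absolute value of the new entry written in passing from $u^i$ to $u^{i+1}$, with $a_i:=0$ if nothing changes. Each nonzero entry of $u^{T(t)}$ was written at some step $i<T(t)$, and different entries were written at different steps. Hence (2.2) gives
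$$E_{T(t)}\le At^{q-1}+t^q\sum_{i:\ \lambda_i>t}\phi(a_i/t).$$
We insert this in (2.3) and obtain
$$\begin{aligned}\Lambda&\le\frac{q-\beta}{1-\beta}A\lambda^{\beta-1}+(q-\beta)\sum_{i<T(\lambda)}\int_0^{\lambda_i}t^{\beta-1}\phi(a_i/t)\,dt\\&\le\frac{q-\beta}{1-\beta}A\lambda^{\beta-1}+\kappa'\Lambda .\end{aligned}$$
Now $\Lambda\ge T(\lambda)\lambda^\beta$, and $u^{T(\lambda)}$ has at most $T(\lambda)$ nonzero entries. Using (2.2) once more, we find
$$T(\lambda)\le C_1A/\lambda,\qquad E_m\le E_{T(\lambda)}\le C_2A\lambda^{q-1},\tag{2.4}$$
with $C_1,C_2$ depending only on $q$ and $\phi$.

If $\mu=0$, letting $\lambda\to0$ gives $E_m=0$. Otherwise take $\lambda=\mu$. Every step lowers $E_i$ by at least $\mu^q$, so $(m-T(\mu))\mu^q\le E_{T(\mu)}$. By (2.4), $m\le(C_1+C_2)A/\mu$. Substituting this bound for $\mu$ in the second inequality of (2.4) proves the lemma. ■

## 3. THE UPPER ESTIMATE IN $\ell_2^n$

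**THEOREM 3.1.** *Let $N\ge\max(n,2)$, and let $\mathcal D\subset\mathbb R^n$ be a dictionary with $|\mathcal D|\le N$. There is a dictionary $\mathcal D^*\subset\mathbb R^n$ with $|\mathcal D^*|\le nN$ such that*
$$\overline\gamma_m(f,\mathcal D^*)\le C\,N^{-cm/n}K(f,m^{-1/2},\mathcal D),\qquad f\in\mathbb R^n,\quad m\ge1.$$

We first construct the noisy copies. List $\mathcal D$ as $g_1,\dots,g_{nN}$, with each element appearing at least $n$ times. Given $z_1,\dots,z_{nN}\in\mathbb R^n$, put
$$\psi_j:=\tfrac14g_j+z_j,\qquad Zu:=\sum_ju_jz_j.$$
A vector is *$k$-sparse* if it has at most $k$ nonzero entries. In this section $\delta:=10^{-3}$ and $\nu:=1.04$. The first two properties below are of the restricted isometry type [CT].

**LEMMA 3.1.** *There is an absolute constant $c_0>0$ with the following property. If $k:=\lfloor c_0n/\ln N\rfloor\ge1$, then $2k\le n$, and the $z_j$ can be chosen so that $\|\psi_j\|\le\nu$ and*

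(a) *$|\langle Zu,Zv\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|$ for all $k$-sparse $u,v$;*

(b) *$|\langle Zu,x\rangle|\le\delta\|u\|\|x\|$ for all $k$-sparse $u$ and all $x\in\Sigma_{2k}(\mathcal D)$;*

(c) *$\max_j|\langle x,\psi_j\rangle|\ge\frac12(n^{-1}\ln N)^{1/2}\|x\|$ for all $x\in\mathbb R^n$.*

*Proof.* Take the $z_j$ to be independent centered Gaussian vectors with covariance $I/n$. Since $N\ge n\ge(\ln2)/c_0$, both $n$ and $N$ are large when $c_0$ is small.

We use the following fact [DS, Theorem II.13]. The largest singular value of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b+\tau$. If $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$.

Take $\tau=\delta\sqrt n/6$, and $c_0$ so small that $\sqrt{2k}\le\tau$. Fix $2k$ columns of $Z$ and a subspace spanned by at most $2k$ elements of $\mathcal D$. Outside an event of probability $3e^{-\tau^2/2}$, this submatrix has all singular values in $[1-\delta/3,1+\delta/3]$, and its composition with the projection onto the subspace has norm at most $\delta/2$. There are at most $(nN)^{2k}N^{2k}\le e^{6c_0n}$ choices. For small $c_0$, therefore, (a) and (b) hold with probability greater than $1/2$. They imply $\|\psi_j\|^2\le\frac1{16}+\frac\delta2+1+\delta\le\nu^2$.

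Let $t:=(n^{-1}\ln N)^{1/2}$ and fix a unit vector $x$. The probability that $|\langle x,\psi_j\rangle|\ge t$ is at least the probability that a standard Gaussian exceeds $\sqrt{\ln N}$, which is at least $N^{-2/3}$ for large $N$. So this inequality fails for all $j$ with probability at most $\exp(-nN^{1/3})$. The sphere has a $t/4$-net of at most $(12\sqrt n)^n$ points. With probability greater than $1/2$, every point of the net satisfies the inequality for some $j$. Together with $\|\psi_j\|\le2$, this gives (c). ■

**LEMMA 3.2.** *In the situation of Lemma 3.1, let $\mathcal D^*:=\{\psi_j/\|\psi_j\|\}$. Then*
$$\overline\gamma_m(f,\mathcal D^*)\le CK(f,m^{-1/2},\mathcal D),\qquad f\in\mathbb R^n,\quad1\le m\le k.$$

*Proof.* Write $K:=K(f,m^{-1/2},\mathcal D)$, and let $h_0$ attain the infimum defining it. Then $h_0$ is the mean of a random vector with values in $\pm\|h_0\|_{\mathcal D}\mathcal D$. An average of $m$ independent samples has mean square distance at most $\|h_0\|_{\mathcal D}^2/m$ from $h_0$. Hence there is an $h$ with
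$$h\in\Sigma_m(\mathcal D),\qquad\|f-h\|\le K,\qquad\|h\|_{\mathcal D}\le\sqrt m\,K.\tag{3.1}$$

Fix a realization of the algorithm and write $R_i=f-\sum_ju_j^i\psi_j$, where $u^0=0$ and each step changes one coefficient. If $\|R_m\|\le K/\delta$, there is nothing to prove. We may thus assume that $K\le\delta\|R_i\|$ for all $i\le m$.

We shall verify (2.2) for $q=2$ and $E_i=\|R_i\|^2$. Fix $i<m$ and $\lambda>0$ with $E_i-E_{i+1}\le\lambda^2$, and abbreviate $R:=R_i$, $u:=u^i$. By the greedy rule,
$$|\langle R,\psi_j\rangle|\le\nu\lambda\qquad\text{for all }j.\tag{3.2}$$

We first show that the $z_j$ read off the coefficients almost exactly. We have
$$R=(f-h)+x-Zu,\qquad x:=h-\tfrac14\sum_ju_jg_j\in\Sigma_{2k}(\mathcal D).$$
By (a) and (b),
$$(1-2\delta)(\|x\|^2+\|u\|^2)\le\|x-Zu\|^2\le(\|R\|+K)^2,\tag{3.3}$$
so $\|x\|+\|u\|\le\frac32\|R\|$. Put $\xi_j:=\langle R,z_j\rangle+u_j$. For a $k$-sparse unit vector $v$,
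$$\langle\xi,v\rangle=\langle f-h,Zv\rangle+\langle x,Zv\rangle+\langle u,v\rangle-\langle Zu,Zv\rangle\le(1+\delta)K+\delta(\|x\|+\|u\|).$$
Consequently,
$$\Big(\sum_{j\in I}\xi_j^2\Big)^{1/2}\le3\delta\|R\|\qquad\text{whenever }|I|\le k.\tag{3.4}$$

Call $j$ *unused* if $u_j=0$. Each $g\in\mathcal D$ has at least $n-m\ge m$ unused copies. By (3.4), one of them satisfies $|\langle R,z_j\rangle|\le3\delta\|R\|/\sqrt m$. Then (3.2) gives
$$|\langle R,g\rangle|\le4\nu\lambda+12\delta\|R\|/\sqrt m.$$
From (3.1) and $K\le\delta\|R\|$ we conclude that
$$\langle R,f\rangle\le4\nu\sqrt m\,K\lambda+2\delta\|R\|^2.\tag{3.5}$$

Next we bound the coefficients. Assign to the indices $j$ in the support of $u$ distinct unused indices $j'$ with $g_{j'}=g_j$. Then $\langle R,\psi_j-\psi_{j'}\rangle=\xi_j-\xi_{j'}-u_j$. With $\zeta_j:=|\xi_j|+|\xi_{j'}|$, inequalities (3.2) and (3.4) give
$$|u_j|\le2\nu\lambda+\zeta_j,\qquad\sum_j\zeta_j^2\le36\delta^2\|R\|^2.$$
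If $|u_j|>2.3\lambda$, it follows that $|u_j|\le11\zeta_j$, and so $\nu\lambda|u_j|\le u_j^2/2\le61\zeta_j^2$. Therefore
$$\nu\lambda\sum_{|u_j|>2.3\lambda}|u_j|\le2196\,\delta^2\|R\|^2\le3\delta\|R\|^2.\tag{3.6}$$

Finally, $\|R\|^2=\langle R,f\rangle-\sum_ju_j\langle R,\psi_j\rangle$. By (3.2), (3.5) and (3.6),
$$(1-5\delta)\|R\|^2\le4\nu\sqrt m\,K\lambda+\nu\lambda\sum_{|u_j|\le2.3\lambda}|u_j|.$$
This implies (2.2) with $A=5\sqrt m\,K$, where $\phi(a)=1.05a$ for $a\le2.3$ and $\phi(a)=0$ otherwise. For this function,
$$\kappa(\phi)=\sup_{0<a\le2.3}1.05\,a\ln\frac{2.3}a=\frac{2.415}e<1.$$
Lemma 2.1 now gives $\|R_m\|^2\le CA^2/m\le CK^2$. ■

*Proof of Theorem 3.1.* We claim that there are a dictionary $\mathcal D^*$ of at most $nN$ elements, an integer $k\ge1$ with $k\ln N\ge cn$, and an absolute constant $c_1>0$ with two properties. First, each greedy step multiplies the norm of any vector by at most $\rho:=N^{-c_1/n}$. Second,
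$$\overline\gamma_m(f,\mathcal D^*)\le C\rho^mK(f,m^{-1/2},\mathcal D),\qquad1\le m\le k.\tag{3.7}$$

If $\ln N\le c_0n$, take $\mathcal D^*$ and $k$ from the two lemmas. Property (c) gives the contraction with $c_1=1/10$. Since $\rho^k\ge c$, Lemma 3.2 gives (3.7).

If $\ln N>c_0n$, take $k=1$. Since $K(f,1,\mathcal D)=\|f\|$, only the contraction needs proof. For $N\ge9^n$ we use a $3N^{-1/n}$-net of the sphere with at most $N$ points, as in [DT2], and note that $3N^{-1/n}\le N^{-1/(2n)}$. For $N<9^n$, split the coordinates into at most $\min(n,C)$ blocks of length at most $\max(1,\lfloor\log_3N\rfloor)$. In each block take a $1$-net of the unit sphere with at most $N$ points. Every $f$ has inner product at least $c\|f\|$ with one of these points. This gives a contraction by an absolute factor less than one, which suffices because $N^{1/n}<9$.

For $m>k$, the claim yields
$$\overline\gamma_m(f,\mathcal D^*)\le C\rho^mK(f,k^{-1/2},\mathcal D)\le C\rho^m\sqrt{m/k}\;K(f,m^{-1/2},\mathcal D).$$
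Since $k\ln N\ge cn$, we have $\rho^{m/2}\sqrt{m/k}\le C$, and the theorem follows. ■

*Remark 3.1.* In Lemma 3.2 the noise may be discarded at the end. Inequality (3.3) also holds for $i=m$. It shows that $\frac14\sum_ju_j^mg_j$, which is an $m$-term approximant from the original dictionary, is within $CK$ of $f$.

*Remark 3.2.* The geometric factor has the right form. By [DT2, Corollary 2.2], every dictionary of at most $nN$ elements has $\sigma_m(B_2^n,\mathcal D^*)\ge cN^{-4m/n}$ for $m\le n/2$.

## 4. CLASSES WHICH ADMIT A GIVEN GREEDY RATE

Let $F\subset\mathbb R^n$ be nonempty and bounded. The best constant in the greedy rate $m^{-\alpha}$ obtainable with $N$ dictionary elements is
$$\Gamma_\alpha(F,N):=\inf_{|\mathcal D|\le N}\ \sup_{m\ge0}\,(m+1)^\alpha\,\overline\gamma_m(F,\mathcal D).$$
We compare it with
$$K_\alpha(F,N):=\inf_{|\mathcal D|\le N}\ \sup_{f\in F,\ m\ge1}m^\alpha K(f,m^{-1/2},\mathcal D).$$

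**THEOREM 4.1.** *For $0<\alpha<1/2$ and $N\ge\max(n,2)$,*
$$\Gamma_\alpha(F,nN)\le CK_\alpha(F,N)\le C(\alpha)\,\Gamma_\alpha(F,N).$$

*Proof.* The first inequality follows from Theorem 3.1, together with $\|f\|=K(f,1,\mathcal D)$ for $m=0$.

For the second, suppose that a realization satisfies $\|R_i\|\le B(i+1)^{-\alpha}$ for all $i$. Since $c_i^2=\|R_i\|^2-\|R_{i+1}\|^2$, the Cauchy–Schwarz inequality gives
$$\sum_{2^l\le i+1<2^{l+1}}|c_i|\le2^{l/2}\|R_{2^l-1}\|\le B\,2^{l(1/2-\alpha)}.$$
Summing over $2^l\le m$, we get $\|f-R_m\|_{\mathcal D}\le C(\alpha)Bm^{1/2-\alpha}$. Hence $K(f,m^{-1/2},\mathcal D)\le C(\alpha)Bm^{-\alpha}$. ■

The infimum over dictionaries can be removed by duality. Call a finite nonempty set $U\subset B_2^n$ *$(N,t)$-spread* if, for every unit vector $v$, fewer than $|U|/N$ points $y\in U$ satisfy $|\langle y,v\rangle|>t$. Define
$$w(F,N,t):=\sup_{U\ (N,t)\text{-spread}}\ \min_{y\in U}\ \sup_{f\in F}|\langle f,y\rangle|,\qquad W_\alpha(F,N):=\sup_{m\ge1}m^\alpha w(F,N,m^{-1/2}).$$

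**THEOREM 4.2.** *For $0<\alpha<1/2$, $N\ge\max(n,2)$ and $N'\ge Cn^2N\ln^2(2n)$,*
$$\Gamma_\alpha(F,N')\le CW_\alpha(F,N)\le C(\alpha)\,\Gamma_\alpha(F,N).$$

*Proof.* The dual formula for the $K$-functional is
$$K(f,t,\mathcal D)=\max\{\langle f,y\rangle:\ \|y\|\le1,\ |\langle y,g\rangle|\le t\text{ for all }g\in\mathcal D\}.\tag{4.1}$$
If $|\mathcal D|\le N$, every $(N,t)$-spread set contains a point admissible in (4.1). Thus $W_\alpha(F,N)\le K_\alpha(F,N)$, and Theorem 4.1 gives the second inequality.

For the first, let $t=2^{-l}$ with $0\le l\le L:=\lceil\frac12\log_2n\rceil$. The set
$$\Omega:=\{y\in B_2^n:\ \sup_{f\in F}|\langle f,y\rangle|>w(F,N,t)\}$$
contains a $t/2$-net of itself with at most $(5/t)^n$ points. No nonempty subset of this net is $(N,t)$-spread. We can therefore repeatedly choose a unit vector $v$ such that at least a fraction $1/N$ of the remaining points satisfy $|\langle y,v\rangle|>t$, and delete those points. The net is exhausted after at most $1+nN\ln(5/t)$ choices. Each $y\in\Omega$ then satisfies $|\langle y,v\rangle|>t/2$ for some chosen $v$.

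Let $\mathcal D$ consist of the vectors chosen for all $l\le L$, together with an orthonormal basis. Then $|\mathcal D|\le CnN\ln^2(2n)$. For $f\in F$ and the above values of $t$, formula (4.1) gives
$$K(f,t,\mathcal D)\le2K(f,t/2,\mathcal D)\le2w(F,N,t)\le2W_\alpha(F,N)\,t^{2\alpha}.$$
By monotonicity, $K(f,t,\mathcal D)\le4W_\alpha(F,N)t^{2\alpha}$ for all $t\in[t_0,1]$, where $t_0:=2^{-L}\le n^{-1/2}$. Since $\mathcal D$ contains an orthonormal basis, $\|f\|_{\mathcal D}\le t_0^{-1}K(f,t_0,\mathcal D)$. So $K(f,t,\mathcal D)\le(t/t_0)K(f,t_0,\mathcal D)$, and the same bound holds for $t<t_0$. It remains to apply the first inequality of Theorem 4.1. ■

## 5. GREEDY APPROXIMATION OF POLYTOPES

We now compare the greedy error directly with $\epsilon_{N,m}(F)$. The subspace used below comes from the reduced basis method [BCDDPW]. The volume argument is close to that of Li and Siegel [LS], who compared the *orthogonal* greedy algorithm with entropy numbers and with best $m$-term approximation on convex hulls.

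**THEOREM 5.1.** *Let $F=\operatorname{conv}\{\pm x_1,\dots,\pm x_N\}\subset\mathbb R^n$, where $N\ge\max(n,2)$. For each $m\ge1$ there is a dictionary $\mathcal D^*$ with $|\mathcal D^*|\le nN$ such that*
$$\overline\gamma_M(F,\mathcal D^*)\le C\epsilon_{N,m}(F),\qquad M:=6m\lceil\log_2N\rceil.$$

*Proof.* Put $k:=M/3$. If $F$ lies in a subspace of dimension at most $k$, an orthonormal basis of that subspace gives error zero. So we assume that it does not; in particular $k<n\le N$.

Choose $f_1,\dots,f_k\in F$ successively, each at the largest possible distance $\Delta_i$ from the span of its predecessors. Then $\Delta_1\ge\dots\ge\Delta_k=:\Delta>0$. Let $v_1,\dots,v_k$ be their Gram–Schmidt orthonormalization, and let $P$ be the orthogonal projection onto the complement of their span.

We have $\|Px_i\|\le\Delta$. Apply Theorem 3.1, in the range of $P$, to the normalized nonzero vectors $Px_i$. This gives a dictionary $\mathcal D_1$ of at most $(n-k)N$ elements with
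$$\overline\gamma_j(Pf,\mathcal D_1)\le C\Delta j^{-1/2},\qquad f\in F,\quad j\ge1.$$
It spans the range of $P$, by the geometric convergence in that theorem. Put $\mathcal D^*:=\mathcal D_1\cup\{v_1,\dots,v_k\}$.

Run the algorithm on $f\in F$ and suppose that $R_{3k}\ne0$. Each of the first $3k$ steps strictly lowers the error, so each $v_i$ is used at most once. The other steps, at least $2k$ in number, form a realization of the algorithm for $Pf$ and $\mathcal D_1$. After $k$ of them, $\|PR\|^2\le C\Delta^2/k$. One of the next $k$ therefore lowers the squared error by at most $C\Delta^2/k^2$. Just before that step, the greedy rule forces $\langle R,v_i\rangle^2\le C\Delta^2/k^2$ for all $i$. Hence
$$\overline\gamma_{3k}(F,\mathcal D^*)\le C\Delta k^{-1/2}.\tag{5.1}$$

For the lower estimate, consider the contraction $Tx:=(\Delta\langle x,v_i\rangle/\Delta_i)_{i=1}^k$. On $F$ we have $|\langle x,v_i\rangle|\le\Delta_i$, so $TF$ lies in the ball of radius $\Delta\sqrt k$. The vectors $Tf_i$ form a triangular matrix with diagonal entries $\Delta$, so $\operatorname{Vol}_k(TF)\ge(2\Delta)^k/k!$.

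If $\epsilon>\epsilon_{N,m}(F)$, then $TF$ is covered by the $\epsilon$-neighborhoods of at most $N^m$ subspaces of dimension $m$. Since $k\ge2m$, comparison of volumes gives
$$(2\Delta/k)^k\le N^m(2\Delta\sqrt k)^m(C\epsilon/\sqrt k)^{k-m}.$$
Now $k\le N$ and $k-m\ge m\log_2N$. It follows that
$$\epsilon\ge c\,\Delta k^{-1/2}(k^{3/2}N)^{-m/(k-m)}\ge c\,\Delta k^{-1/2}.\tag{5.2}$$
Together, (5.1) and (5.2) prove the theorem. ■

*Remark 5.1.* For the unit ball of $\ell_1^n$ we have $\Delta=1$ whenever $k<n$. Thus (5.2) shows that the exponent $1/2$ in (1.2) cannot be increased by any dictionary of polynomial size.

## 6. A LOWER ESTIMATE FOR GREEDY APPROXIMATION

The greedy coefficients satisfy $\sum c_i^2\le\|f\|^2$, whereas a best approximation may rely on large coefficients that nearly cancel. We show that a polynomial increase in size cannot always make up for such cancellation. A related question was posed by Kelner, Koehler, Meka and Rohatgi [KKMR, Question 2.2]. Their formulation allows an arbitrary loss in terms of the sparsity, which our theorem does not exclude.

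For an integer $d$, let
$$r:=d^3,\qquad n:=r^d,\qquad N:=(d+1)^r,\qquad s:=2^d.$$
Identify $\mathbb R^n$ with $(\mathbb R^r)^{\otimes d}$. Let $\mathcal D$ consist of the normalized nonzero tensors $v^{\otimes d}$ with $v\in\{-d,-d+2,\dots,d\}^r$. Up to scaling, these $v$ form the dictionary $\mathcal V_{d+1}$ of [DT2]. We have $|\mathcal D|\le N$, and $n\le N$ for large $d$.

**THEOREM 6.1.** *For all sufficiently large $d$ there is a finite set $F_0\subset\Sigma_s(\mathcal D)$ of unit vectors such that every dictionary $\mathcal D'$ with $|\mathcal D'|\le N^{cd/\ln d}$ satisfies*
$$\underline\gamma_m(F_0,\mathcal D')\ge1/2,\qquad m\le s^{1.44}.$$

We need an estimate for permanents. Let $\|\cdot\|_{HS}$ denote the Hilbert–Schmidt norm, and put
$$\omega:=(d!)^{-1/2}\sum_\pi e_{\pi(1)}\otimes\dots\otimes e_{\pi(d)}\in(\mathbb R^d)^{\otimes d},$$
where $\pi$ runs over all permutations. Then $\|\omega\|=1$, and $\operatorname{per}Q=\langle\omega,Q^{\otimes d}\omega\rangle$ for every $d\times d$ matrix $Q$.

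**LEMMA 6.1.** *There is an absolute constant $\eta\in(0,1)$ such that every real $d\times d$ matrix $Q$ with operator norm at most $1$ and $\|Q\|_{HS}^2\le\eta d$ satisfies $|\operatorname{per}Q|\le e^{-0.9996d}$.*

*Proof.* Let $Q=U\Lambda V^T$ be a singular value decomposition. The singular values $\mu_i$ lie in $[0,1]$ and have sum at most $\sqrt\eta\,d$. By the Cauchy–Schwarz inequality in the tensor space,
$$|\operatorname{per}Q|^2\le\operatorname{per}(U\Lambda U^T)\operatorname{per}(V\Lambda V^T).$$
Let $H$ be either matrix on the right, and let $\xi$ be a circular complex Gaussian vector with covariance $H$. Wick's formula states that $\operatorname{per}H=\mathbb E\prod_i|\xi_i|^2$. For $0<z<1$ we have $x\le e^{zx}/(ez)$ and $1-z\mu_i\ge(1-z)^{\mu_i}$. Therefore
$$\operatorname{per}H\le(ez)^{-d}\,\mathbb Ee^{z\|\xi\|^2}=(ez)^{-d}\prod_i(1-z\mu_i)^{-1}\le(ez)^{-d}(1-z)^{-\sqrt\eta\,d}.$$
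Take $z=e^{-0.0002}$, and then $\eta$ so small that $(1-z)^{-\sqrt\eta}\le e^{0.0002}$. ■

*Proof of Theorem 6.1.* For an $r\times d$ matrix $B$ with entries $\pm r^{-1/2}$, let $f_B:=B^{\otimes d}\omega$. The polarization identity
$$\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\,(B\varepsilon)^{\otimes d}=2^d\sqrt{d!}\;f_B$$
shows that $f_B\in\Sigma_s(\mathcal D)$. Moreover, $\langle f_B,f_{B'}\rangle=\operatorname{per}(B^TB')$.

Call $B$ *good* if $\|B^TB-I\|_{HS}\le\tau:=\sqrt{2/d}$. For independent random signs, $\mathbb E\|B^TB-I\|_{HS}^2=d(d-1)/r<1/d$. So at least half of all the matrices are good. A good $B$ satisfies $\|B\|^2\le1+\tau\le2$ and $\|f_B\|^2\ge(1-\tau)^d$.

Fix a good $B$. Let $b$ be a random column with entries $\pm r^{-1/2}$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^d$. Then
$$\mathbb E\exp\Big(\frac r8\|B^Tb\|^2\Big)=\mathbb E\exp\Big(\frac{\sqrt r}2\langle BG,b\rangle\Big)\le\mathbb E\exp\Big(\frac18\|BG\|^2\Big)\le2^{d/2}.$$
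The columns of a random $B'$ are independent. By Markov's inequality, the fraction of matrices $B'$ with $\|B^TB'\|_{HS}^2>\eta d$ is at most $p:=2^{d^2/2}e^{-\eta d^4/8}$.

Take a maximal family of good matrices in which every two distinct members satisfy $\|B^TB'\|_{HS}^2\le\eta d$. By maximality, every good $B'$ violates this inequality with some member $B$, possibly $B'$ itself. So the family has at least $1/(2p)$ members. Let $F_0$ be the set of the corresponding vectors $f_B/\|f_B\|$. Lemma 6.1, applied to $B^TB'/(1+\tau)$, shows that for large $d$ the vectors $f,f'$ of two distinct members satisfy
$$|\langle f,f'\rangle|\le\Big(\frac{1+\tau}{1-\tau}\Big)^de^{-0.9996d}\le e^{-0.999d}=:\mu.$$

Suppose that a unit vector $g$ satisfies $|\langle f,g\rangle|\ge\sqrt{2\mu}$ for $L$ elements $f\in F_0$. Adding these elements with suitable signs gives $2\mu L^2\le L+\mu L^2$, so $L\le1/\mu$. If $|\mathcal D'|\le e^{\eta d^4/9}$ and $d$ is large, then $|\mathcal D'|/\mu<|F_0|$. Hence some $f\in F_0$ satisfies $|\langle f,g\rangle|<\sqrt{2\mu}$ for all $g\in\mathcal D'$. For any realization of the algorithm on this $f$,
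$$1=\langle f,R_m\rangle+\sum_{i<m}c_i\langle f,g_i\rangle\le\|R_m\|+\sqrt{2m\mu}.$$
Since $1.44\ln2<0.999$, the last term is at most $1/2$ when $m\le s^{1.44}$ and $d$ is large. Finally, $N^{cd/\ln d}\le e^{\eta d^4/9}$ for $c=\eta/18$. ■

**COROLLARY 6.1.** *Let $F:=\operatorname{conv}(\pm F_0)$ and $m:=s\lfloor s^{0.4}\rfloor$. For large $d$ we have $\ln N\le C(\ln m)^4$ and $\epsilon_{N,m}(F)\le2m^{-1/7}$. On the other hand, $\underline\gamma_M(F,\mathcal D')\ge1/2$ whenever $M\le m^{1.02}$ and $|\mathcal D'|\le N^{cd/\ln d}$.*

*Proof.* The bound on $\ln N$ follows from the definitions. By (1.1) for the dictionary $F_0$, every point of $F$ is within $l^{-1/2}$ of $\Sigma_l(F_0)\subset\Sigma_{ls}(\mathcal D)$; take $l=\lfloor s^{0.4}\rfloor$. The lower estimate follows from Theorem 6.1, since $m^{1.02}\le s^{1.44}$. ■

## 7. THE $\ell_p$-GREEDY ALGORITHM

The definitions of Section 1 make sense in any real Banach space $X$. In $\ell_p^n$ they give the $\ell_p$-greedy algorithm of [DT2].

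Let $1<q\le2$. We assume that for each $x\in X$ there is a functional $\Phi_x\in X^*$ with $\Phi_x(x)=\|x\|^q$, $\|\Phi_x\|=\|x\|^{q-1}$, and
$$\|x+y\|^q\le\|x\|^q+q\Phi_x(y)+S\|y\|^q,\qquad y\in X,\tag{7.1}$$
where $S$ is a constant. This holds in every uniformly smooth space of power type $q$. In particular, it holds in $\ell_p$ and $L_p$, $1<p<\infty$, with $q=\min(p,2)$ and $S$ depending only on $p$ (see [X]).

Given a dictionary $\mathcal D\subset X$, list it as $g_1,g_2,\dots$, with each element repeated infinitely often. Let $\widetilde X:=X\oplus\ell_q$ have the norm $(\|x\|^q+\|u\|_q^q)^{1/q}$, and identify $f\in X$ with $(f,0)$. For $0<\theta\le1$, let $\widetilde{\mathcal D}$ be the countable set obtained by normalizing the vectors
$$\psi_j:=(\theta g_j,e_j),$$
where $(e_j)$ is the standard basis of $\ell_q$. All unused copies of an element give the same error. So, starting from $f\in X$, a best one-term approximation exists at every step.

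**THEOREM 7.1.** *Let $X$ satisfy (7.1). There is a $\theta=\theta(q,S)$ such that, for every dictionary $\mathcal D\subset X$, every $f\in X$ and every $m\ge1$, the errors in $\widetilde X$ satisfy*
$$\tfrac12K(f,m^{1/q-1},\mathcal D)\le\sigma_m(f,\widetilde{\mathcal D})\le\overline\gamma_m(f,\widetilde{\mathcal D})\le C(q,S)\,K(f,m^{1/q-1},\mathcal D).$$

*Proof.* If $u$ is $m$-sparse and $h:=\theta\sum_ju_jg_j$, then
$$\Big\|f-\sum_ju_j\psi_j\Big\|^q=\|f-h\|^q+\|u\|_q^q,\qquad\|h\|_{\mathcal D}\le m^{1-1/q}\|u\|_q.$$
This gives the first inequality, and the second is clear.

For the third, let $\delta\in(0,1)$ be a constant depending only on $q$, to be fixed below. Choose $\theta$ so that $S\theta^q\le\delta$. Fix any $h$ in the span of $\mathcal D$ and any realization $R_i=f-\sum_ju_j^i\psi_j$. It suffices to show that either $\|R_m\|\le\|f-h\|/\delta$ or
$$\|R_m\|\le C(q,S)\,m^{1/q-1}\|h\|_{\mathcal D}.\tag{7.2}$$
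So assume that $\|f-h\|\le\delta\|R_i\|$ for all $i\le m$.

We verify (2.2) for $E_i:=\|R_i\|^q/(q-1)$. Suppose that $i<m$ and $E_i-E_{i+1}\le\lambda^q$. After dividing $f$, $h$ and the coefficients by $\lambda$, we may take $\lambda=1$. Write $R_i=(x,-u)$ and $\rho_j:=\theta\Phi_x(g_j)$. Replacing $u_j$ by any number $v$ lowers $\|R_i\|^q$ by at most $q-1$. By (7.1), therefore,
$$|u_j|^q-|v|^q-q(u_j-v)\rho_j-\delta|u_j-v|^q\le q-1.\tag{7.3}$$

We use (7.3) three times. First, an unused copy of $g_j$ and $v=\pm1$ give $|\rho_j|\le1+\delta$ for every $j$. Second, if $|u_j|>1$, the choice $v=\operatorname{sgn}u_j$ gives $(1-\delta)|u_j|^q\le q(1+\delta)|u_j|$. Hence in all cases
$$|u_j|\le b,\qquad\text{where}\quad b^{q-1}:=q\,\frac{1+\delta}{1-\delta}.$$
Third, $v=0$ gives
$$|u_j|^q-u_j\rho_j\le\frac{q-1+\delta}q\,(1+|u_j|^q).$$

Since $x=f-\theta\sum_ju_jg_j$, we also have
$$\|R_i\|^q=\Phi_x(f)+\sum_{u_j\ne0}(|u_j|^q-u_j\rho_j),\qquad\Phi_x(f)\le\delta\|R_i\|^q+2\theta^{-1}\|h\|_{\mathcal D}.$$
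After restoring the scale, these estimates give (2.2) with
$$A=\frac{2\|h\|_{\mathcal D}}{\theta(q-1)(1-\delta)},\qquad\phi(a)=\frac{q-1+\delta}{q(q-1)(1-\delta)}(1+a^q)\quad\text{for }0<a\le b,$$
and $\phi=0$ elsewhere. Integration yields
$$\kappa(\phi)=\frac{q-1+\delta}{q(1-\delta)}\max_{0\le a\le b}\Big[\Big(1-\frac ab\Big)+\frac{ab^{q-1}-a^q}{q-1}\Big].$$

This expression is continuous at $\delta=0$, where $b^{q-1}=q$. There, both terms in the bracket are at most $1$. The first equals $1$ only at $a=0$, and the second only at $a=1$. The value at $\delta=0$ is thus strictly less than $2(q-1)/q\le1$. We fix $\delta>0$ so small that $\kappa(\phi)<1$, and Lemma 2.1 gives (7.2). ■

*Remark 7.1.* If $X=\ell_p^n$ with $1<p\le2$, then $\widetilde X$ is isometric to $\ell_p$. The first $m$ steps need only $m$ copies of each element. So for $|\mathcal D|=N$ the theorem applies to the ordinary $\ell_p$-greedy algorithm in $\ell_p^{n+mN}$, with a dictionary of $mN$ elements. For $p>2$ it gives the rate $m^{-1/2}$, but in the norm of $\ell_p^n\oplus_2\ell_2$.
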